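# Outcome Weighted Learning in High Dimensions: An Obstruction Shared by All Losses and a Rescaling That Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning (OWL) estimates individualized treatment rules by weighted classification, and its theory has concentrated on the choice of loss and kernel. We show that, with many covariates, every such choice can fail. We study trials in which a small treatment effect, of order $\varepsilon$, varies across finitely many subtypes that are observed together with $m\gg n/\varepsilon^2$ irrelevant covariates. Let $\omega$ be the ratio of irrelevant to relevant covariate energy, and let $\varepsilon^{-2}\ll n\ll\varepsilon\omega^2$. Suppose that the nonzero weights take one value for each label, as for a binary outcome under unequal allocation, and that the label with the smaller weight is better on average. If $n\ll\omega/\varepsilon$, every global minimizer of the OWL objective gives almost all patients the same treatment. This holds simultaneously for every loss, convex or not, every penalty, and every Matérn, Gaussian or linear kernel at any bandwidth. For convex calibrated losses, the conclusion extends to general weights that are bounded above and below and satisfy an ordering condition. The threshold $\omega/\varepsilon$ is sharp. We then characterize the convex surrogates that remain calibrated under the self-influence responsible for the failure. Along their path of descent they have the form $\Gamma^2T(p/\Gamma)$, where $\Gamma$ is the signed weight. After this rescaling, every nonnegative convex calibrated loss, suitably tuned, recovers the optimal rule once $n\gg\omega$.

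## 1 Introduction

Personalized medicine seeks to replace a single recommended treatment by an individualized treatment rule (ITR). The covariates available for this purpose often outnumber the patients, and differences between treatments are often small. This article asks whether weighted classification can find the optimal ITR in that situation.

Consider a randomized trial with covariates $X$, treatment $A\in\{1,-1\}$, reward $R$ and propensity $\pi(A,X)$. For a baseline function $c$, define the signed weight
$$\Gamma=A\{R-c(X)\}/\pi(A,X).$$
Then $\tau(X)=\mathbb E[\Gamma\mid X]$ is the conditional treatment effect. A score $F$ defines the rule $\operatorname{sign}F$, with $\operatorname{sign}0=1$. Its excess risk, or loss in value, is
$$\mathcal R(F)-\mathcal R^*=\mathbb E\big[|\tau(X)|\,\mathbb I\{\operatorname{sign}F(X)\ne\operatorname{sign}\tau(X)\}\big].$$
Given $n$ independent observations and a reproducing kernel Hilbert space $\mathcal H$, kernel methods return $\hat F=\hat f+\hat\delta$ by solving
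$$\min_{f\in\mathcal H,\ \delta\in\mathbb R}\ \frac1n\sum_{i:\Gamma_i\ne0}L\big(f(X_i)+\delta,\Gamma_i\big)+\frac\lambda2\|f\|_{\mathcal H}^2,\qquad\lambda>0.\tag{1}$$
Outcome weighted learning (OWL; Zhao et al., 2012) takes $c=0$ and
$$L(p,\Gamma)=|\Gamma|\,T(\operatorname{sign}(\Gamma)p)\tag{2}$$
for a classification loss $T$. Residual weighted learning (RWL) takes $c$ to be a main effect (Zhou et al., 2017). We use its version with the loss (2), as in Zhou and Kosorok (2017) and Wang (2026).

Extending Bartlett et al. (2006), Wang (2026) showed that $T$ is calibrated for OWL exactly when it is calibrated for classification. That work also developed a $\Psi$-transform for general losses and studied rates for Matérn and Gaussian kernels. It suggests that OWL inherits the behavior of classification, and that what remains is to choose the loss, kernel and penalty well.

There are warnings in the literature. Zhou et al. (2017) observed that OWL tends to reproduce the assigned treatments, and Brandfonbrener et al. (2021) analyzed this tendency for interpolating policies. Hall et al. (2005) showed that a high-dimensional support vector machine can assign every point to one class when the class sizes differ. Importance weights also lose their effect at interpolation (Byrd and Lipton, 2019). Reported remedies include stronger regularization (Sagawa et al., 2020), polynomially tailed losses with exponentiated weights (Wang et al., 2022), and class-dependent margins (Kini et al., 2021; Lu et al., 2022). These negative results concern particular losses or weak regularization. They leave open whether some loss and some penalty can rescue (2).

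We make three contributions, within the subtype model of Section 2.1. First, we prove that there is a range of sample sizes in which no loss, kernel or penalty rescues (2). This holds for arbitrary losses when the weights are two-valued, and for convex calibrated losses under an ordering condition. In both cases the arm with the smaller weights must be better on average. Second, we determine the order of the sample size at which OWL recovers. Third, we characterize the convex surrogates that stay calibrated at every level of self-influence, and show that the resulting rescaled losses succeed at a sample size smaller by the factor $\varepsilon$. Unweighted classification suffers no such obstruction.

Section 2 introduces the model and calibration under self-influence. Section 3 gives the learning thresholds, Section 4 discusses computation, and Section 5 concludes. Proofs appear in the supplementary material at the end.

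## 2 Relating Self-Influence to Policy-Calibration

### 2.1 Model Assumptions

We consider sequences of trials with $n\to\infty$, and write $a\ll b$ for $a/b\to0$.

**A1.** $X=(\sqrt s\,e_Z,U)$, where the subtype $Z$ has a fixed law with full support on $\{1,\dots,J\}$ and $e_z$ is the $z$th unit vector. The vector $U\in\mathbb R^m$ is independent of $(Z,\Gamma)$. Its coordinates are independent draws from a fixed sub-Gaussian law with mean zero and variance one. Put $\omega=m/s$.

**A2.** $\mathbb E[\Gamma\mid Z]=\varepsilon\,t(Z)$ for a fixed function $t$. For a fixed $K$, we have $|\Gamma|\in\{0\}\cup[1/K,K]$ and $P(\Gamma\ne0\mid Z)\ge1/K$.

**A3.** $\varepsilon\to0$ and $\eta:=n^{-1/2}+(n/m)^{1/2}+n/\omega^2\ll\varepsilon$.

Thus the trial is large enough to detect the effect within each subtype. The quantities $1/\varepsilon$ and $m/n$ may grow arbitrarily slowly.

Let $\mathscr K$ consist of the linear kernel $\langle x,x'\rangle/m$ and all kernels
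$$k(x,x')=\varphi(\|x-x'\|^2/m),\qquad\varphi(y)=\int_{(0,\infty)}e^{-uy}\,d\nu(u),$$
where $\nu$ is a finite nonzero measure. This class contains the Gaussian and Matérn kernels of every bandwidth and smoothness (Schoenberg, 1938). These kernels are rotation invariant, so the subtype signal may equally be spread over all coordinates. Put
$$\gamma=\varphi(0)-\varphi(2),\qquad\rho=-2\varphi'(2)/\gamma\in(0,1),\qquad b=\gamma/(n\lambda),$$
with $\gamma=\rho=1$ for the linear kernel.

### 2.2 Self-Influence

Let $I=\{i:\Gamma_i\ne0\}$. For $v\in\mathbb R^I$, write $v_{[z]}=\sum_{i:Z_i=z}v_i$. We use $\mathbb E_X$ and $P_X$ for a new patient, conditionally on the sample.

**Lemma 2.1.** *Assume A1–A3 and put $\eta_0=\sqrt{\eta\varepsilon}$. With probability tending to one, the following holds for all $k\in\mathscr K$, all real-valued $L$ and all $\lambda>0$. There is a symmetric matrix $B$, depending on the kernel, with $\|B-\mathrm{Id}\|\le\eta_0$, such that minimizers of* (1) *correspond to minimizers $(\beta,\theta,v)\in\mathbb R\times\mathbb R^J\times\mathbb R^I$ of*
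$$b\sum_{i\in I}L\big(\beta+\theta_{Z_i}+(Bv)_i,\Gamma_i\big)+\frac12v^\top Bv+\frac{\omega}{2\rho}\|\theta\|^2.\tag{3}$$
*Every minimizer satisfies*
$$\sum_iv_i=0,\qquad v_{[z]}=\frac\omega\rho\,\theta_z,\qquad\mathbb E_X\{\hat F(X)-\beta-\theta_Z\}^2\le\frac{\eta_0^2\|v\|^2}n.\tag{4}$$

The lemma is a uniform version of the kernel linearization of El Karoui (2010). The term $v_i$ is the influence of patient $i$ on that patient's own fitted score. It lowers the training loss but does not carry over to new patients.

For $L$ convex in its first argument, minimizing over one such term replaces $L$ by its Moreau envelope. Define
$$L_b(p,\Gamma)=\min_v\Big\{L(p+v,\Gamma)+\frac{v^2}{2b}\Big\},$$
and let $\phi_b(p,\Gamma)$ be the minimizing $v$. Effective losses of this kind are familiar in high-dimensional estimation (El Karoui et al., 2013; Shamir, 2022).

### 2.3 Calibration at Every Level

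**Definition 2.1.** A convex surrogate $L$ is *policy-calibrated at level $b$* if, for every finitely supported law of $\Gamma$ on $\mathbb R\setminus\{0\}$ with $\mathbb E\Gamma\ne0$,
$$\inf_{p:\,p\,\mathbb E\Gamma\le0}\mathbb E L_b(p,\Gamma)>\inf_p\mathbb E L_b(p,\Gamma).$$

The policy-calibration of Wang (2026) is the same requirement for $L$ itself, which corresponds to $b=0$.

**Theorem 2.2.** *Let $L(\cdot,\Gamma)$ be finite and convex for each $\Gamma\neq0$. Then $L$ is policy-calibrated at every level $b>0$ if and only if there is a function $T_0$ on $[0,\infty)$, not identically zero, such that*
$$\min_{0\le u'\le u}L(\Gamma u',\Gamma)-L(0,\Gamma)=\Gamma^2T_0(u)\qquad\text{for all }u\ge0,\ \Gamma\ne0.$$
*No loss of the form* (2) *with nonnegative convex $T$ has this property.*

The theorem singles out the *rescaled loss*
$$L(p,\Gamma)=\Gamma^2\,T(p/\Gamma),\tag{5}$$
in which the reward sets the margin as well as the weight. Table 1 gives examples.

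| Loss | $T(u)$ | Rescaled loss | Admissible $b$ |
|---|---|---|---|
| Squared | $(1-u)^2$ | $(\Gamma-p)^2$ | $b>0$ |
| Truncated quadratic | $(1-u)_+^2$ | $(w-yp)_+^2$ | $b>0$ |
| Binomial | $\log(1+e^{-u})$ | $w^2\log(1+e^{-yp/w})$ | $b>0$ |
| Hinge | $(1-u)_+$ | $w(w-yp)_+$ | $b>1$ |
| Distance-weighted | $1/u$ if $u\ge1$, else $2-u$ | $w^3/(yp)$ if $yp\ge w$, else $w(2w-yp)$ | $b>1$ |

*Table 1. Rescaled losses, with $w=|\Gamma|$ and $y=\operatorname{sign}\Gamma$. Admissibility is defined in Section 3.3.*

The first row is least squares on a modified outcome, in the spirit of Tian et al. (2014). The last row recovers the cubic weights of Wang et al. (2022). For two-valued weights, (5) gives class-dependent margins of the kind studied by Kini et al. (2021). Theorem 2.2 shows that these separate devices follow one rule, and that calibration at every level forces it.

Rescaling also preserves a $\Psi$-type bound, with no upper bound on the rewards.

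**Lemma 2.3.** *Let $T\ge0$ be convex, with $T'(0)<0$ and $\Lambda$-Lipschitz derivative, and let $\mathbb E\Gamma^2<\infty$. Let $\mathcal R_L$ be the risk for* (5)*, with zero loss when $\Gamma=0$. For every measurable $F$,*
$$\frac{T'(0)^2}{2\Lambda}\{\mathcal R(F)-\mathcal R^*\}^2\le\mathcal R_L(F)-\mathcal R_L^*.$$

## 3 Learning Thresholds

The best constant rule has excess risk $\varepsilon\,\mathbb E t_-(Z)$ when $\mathbb Et(Z)>0$, where $t_-=\max(-t,0)$. This is the entire benefit available from personalization.

### 3.1 Failure for Arbitrary Loss Functions

**Theorem 3.1.** *Assume A1–A3. Suppose that $\Gamma\in\{w_+,0,-w_-\}$ for fixed $0<w_+<w_-$, that $\mathbb Et(Z)>0$, and that $n\ll\omega/\varepsilon$. With probability tending to one, the following holds simultaneously for every function $T:\mathbb R\to\mathbb R$, every $k\in\mathscr K$, every $\lambda>0$ and every global minimizer of* (1) *with the loss* (2)*:*
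$$\min_{a=\pm1}P_X\{\operatorname{sign}\hat F(X)\ne a\}\le\varepsilon^2,\qquad\mathcal R(\hat F)-\mathcal R^*\ge\varepsilon\{\mathbb Et_-(Z)-o(1)\}.$$

Nothing is assumed about $T$. The theorem covers all the convex and robust nonconvex losses of Wang (2026). It also allows the loss, kernel and penalty to be selected from the data, or with knowledge of the true distribution. The condition on $\Gamma$ holds in the following designs.

- OWL with a binary outcome and $P(A=1)=\pi>1/2$. Here $w_+=1/\pi$ and $w_-=1/(1-\pi)$.
- OWL with equal allocation, when arm $1$ yields reward $1$ and arm $-1$ yields reward $0$ or $3$.
- RWL with equal allocation and the true main effect $c=2$, when $R=2+AY$ and $Y\in\{1,-2\}$ is independent of $A$ given $Z$.

The proof is an exchange argument. From any minimizer we build a random competitor with exactly the same expected loss. Comparing the two penalties gives an inequality in which $T$ does not appear.

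A free intercept is not essential to the failure. A strong covariate can play the same role.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, let $S=\pm1$ be an independent stratum label. Consider the trial with covariates $S(\sqrt{s_0},X)$ and signed weight $S\Gamma$, where $m/s_0\ll n\varepsilon$. Use* (2) *with the linear kernel and no intercept. With probability tending to one, for all $T$ and $\lambda$, every nonzero global minimizer gives the rule $S$ or the rule $-S$, outside a set of probability $\varepsilon^2$. The optimal rule is $S\operatorname{sign}t(Z)$.*

### 3.2 Failure for Convex Loss Functions

For convex losses, the weights need not be discrete. It suffices that the negative ones are larger in the following sense.

**A4.** There is a fixed $\kappa>1$ such that, with $\tilde w=\max(\Gamma,-\Gamma/\kappa)$, for all $y$ and $z$,
$$\mathbb E[\Gamma\,\mathbb I(\tilde w\le y)]\ge0,\qquad\mathbb E[\Gamma\,\mathbb I(\tilde w\le y)\mid Z=z]\ge-K\varepsilon.$$

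**Theorem 3.3.** *Assume A1–A4, $\mathbb Et(Z)>0$ and $n\ll\omega/\varepsilon$. With probability tending to one, the following holds simultaneously for every finite convex $T$ with $T'(0)<0$, every $k\in\mathscr K$ and every $\lambda>0$. Each minimizer of* (1) *with the loss* (2) *satisfies*
$$P_X\{\operatorname{sign}\hat F(X)\ne1\}\le\varepsilon^2.$$

For example, A4 holds for OWL when $P(A=1)=\pi>1/2$, $\mathbb Et(Z)>0$ and $R=R_0+A\varepsilon t(Z)/2$. Here $R_0$ is independent of $(Z,A)$ and has any law on a fixed compact subset of $(0,\infty)$. The proportion of wrongly treated patients tends to $P\{t(Z)<0\}$, which can be arbitrarily close to one.

### 3.3 Attainable Thresholds

For convex $T$, let $\chi(q)=\arg\min_v\{bT(q+v)+v^2/2\}$. Call $b$ *admissible* if $\chi'(0)$ exists and is negative.

**Theorem 3.4.** *Assume A1–A3. Use the linear kernel or any fixed profile $\varphi$. Let $T$ be a fixed nonnegative convex loss with $T'(0)<0$.*

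1. *An admissible $b$ exists. For any fixed admissible $b$, if $n\gg\omega$, the rescaled loss* (5) *gives $\mathcal R(\hat F)-\mathcal R^*=o_p(\varepsilon)$.*
2. *Suppose that $T$ is twice continuously differentiable near zero, with $T''(0)>0$. If $n\gg\omega/\varepsilon$, the OWL loss* (2) *with $\omega/n\ll b\ll\varepsilon$ gives $\mathcal R(\hat F)-\mathcal R^*=o_p(\varepsilon)$.*

Part 2 shows that the threshold in Theorems 3.1 and 3.3 is sharp. For instance, take $\omega=\varepsilon^{-3}$ and $m\asymp\varepsilon^{-7}$. Then A3 holds for $\varepsilon^{-2}\ll n\ll\varepsilon^{-5}$, and the threshold $\varepsilon^{-4}$ lies inside this range.

When all nonzero weights equal $w$, (2) is itself a rescaled loss, built from $T(wu)/w$. By part 1, unweighted classification then succeeds for $n\gg\omega$ with every nonnegative convex calibrated loss. In the range $\omega\ll n\ll\omega/\varepsilon$, the population equivalence between classification and OWL therefore does not carry over to the estimators.

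**Corollary 3.5.** *Assume A1 and A2, with weights and $t$ as in Theorem 3.1 or 3.3. Let $\varepsilon\to0$, $\omega=\varepsilon^{-2}$ and $m\asymp\varepsilon^{-5}$. Throughout the range $\varepsilon^{-2}\ll n\ll\varepsilon^{-3}$, OWL is asymptotically constant for all the losses, kernels and penalties in the respective theorem. In the same range, the rescaled estimators of Theorem 3.4 have excess risk $o_p(\varepsilon)$.*

Detecting an effect of size $\varepsilon$ in a binary outcome takes order $\varepsilon^{-2}$ patients even when the subtypes are known. In this family, the rescaled losses reach that limit, while OWL needs order $\varepsilon^{-3}$.

## 4 Computational Implementation

Passing from (2) to (5) replaces the weight $|\Gamma_i|$ by $\Gamma_i^2$ and divides the $i$th margin by $|\Gamma_i|$. Convexity, differentiability and the representer theorem are preserved, so the same convex solvers apply. There is no need to estimate $\omega$, $\varepsilon$ or the subtypes. For the binomial loss every $b$ is admissible, so Theorem 3.4 applies with $\lambda=1/n$. We report no numerical experiments.

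## 5 Conclusions

Calibration at the population level does not ensure that weighted classification works in high dimensions. In the trials studied here, a weak penalty lets self-influence overwhelm the treatment effect, and a strong penalty removes the subtype differences. No loss and no intermediate penalty avoids both problems. Rescaling the margin by the signed weight removes the first.

The results have limits. Theorem 3.1 concerns global minimizers, so it does not cover other stationary points that an iteratively reweighted algorithm may return. Nonconvex losses with continuous weights are also not covered. The negative results require the average effect to favor the arm with the smaller weights, since otherwise the two sources of bias have opposite signs and may cancel. Methods that first reduce the dimension or afterwards refit a threshold lie outside (1). Extensions to continuous effect modifiers and to several arms remain open.

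## Supplementary Material

Throughout, $n$ is large, and $c,C$ denote positive constants. In Sections S1, S3 and S4 they do not depend on the loss, kernel or penalty. Note that $\eta\ll\eta_0\ll\varepsilon$.

By A2, each sign of $\Gamma$ has probability at least $c$ in every subtype. With probability tending to one, each of the $2J$ cells defined by subtype and sign therefore contains at least $cn$ patients, and
$$\Big|\frac1n\sum_{i:Z_i=z}\Gamma_i-\varepsilon P(Z=z)t(z)\Big|\le\eta_0\quad\text{for all }z.\tag{6}$$
In Sections S3–S5 we work on this event and on the event of Lemma 2.1.

### S1. Proof of Lemma 2.1

Put $d(x,x')=\|x-x'\|^2/m-2\ge-2$. For a radial kernel, define $r$ by
$$\varphi(2+d)=\varphi(2)-\gamma\rho d/2+\gamma r(d).$$
Then $r(-2)=1-\rho$. We claim that $0\le r(d)\le d^2/4$ for $d\ge-2$. By linearity in $\nu$, it suffices to consider $\varphi(y)=e^{-uy}$. In that case
$$\gamma r(d)=e^{-2u}(e^{-ud}-1+ud),\qquad\gamma=e^{-2u}(e^{2u}-1).$$
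The ratio $(e^{-ud}-1+ud)/d^2$ is positive and decreasing in $d$. Its value at $d=-2$ is at most $(e^{2u}-1)/4$, which proves the claim. For the linear kernel, set $r=0$. In both cases there is a function $c_0$ with
$$k(x,x')/\gamma=\rho\langle x,x'\rangle/m+r(d(x,x'))+c_0(x)+c_0(x').\tag{7}$$

Define $B_{ij}=\rho\langle U_i,U_j\rangle/m+r(d(X_i,X_j))$, and let $G=(\langle U_i,U_j\rangle/m)_{i,j\le n}$. Bounding the off-diagonal remainder by its Frobenius norm gives
$$\|B-\mathrm{Id}\|\le\|G-\mathrm{Id}\|+\Big\{\sum_{i\ne j}d(X_i,X_j)^4\Big\}^{1/2}.$$
The right side does not depend on the kernel. For an $m\times n$ matrix with independent standardized sub-Gaussian entries and $n\le m$, the normalized Gram matrix satisfies $\|G-\mathrm{Id}\|=O_p(\sqrt{n/m})$ (Vershynin, 2018, Theorem 4.6.1). Also $\mathbb E\,d(X,X')^4\le C(m^{-2}+\omega^{-4})$ for independent $X,X'$. By Markov's inequality, the right side is $O_p(\eta)$.

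Fix a vector of fitted values $F\in\mathbb R^I$. Minimize the two quadratic terms in (3) subject to $F_i=\beta+\theta_{Z_i}+(Bv)_i$. The first-order conditions are the two identities in (4). Put $f=\gamma^{-1}\sum_jv_jk(\cdot,X_j)$. By (7) and these identities, $f(X_i)-F_i$ is constant in $i$, and
$$\gamma\|f\|_{\mathcal H}^2=v^\top Bv+(\omega/\rho)\|\theta\|^2.$$
If $f'$ also matches $F$ up to a constant, then $f'-f$ is constant on $\{X_i:i\in I\}$. It is orthogonal to $f$, because $\sum_jv_j=0$. Thus $f$ is the unique function of least norm with these fitted values. Multiplying (1) by $\gamma/\lambda$ now gives (3).

Finally, (7) gives, for a new patient,
$$\hat F(X)-\beta-\theta_Z=\sum_jv_j\{\rho\langle U,U_j\rangle/m+r(d(X,X_j))\}.$$
Its second moment is at most
$$2\|v\|^2\Big\{\|G\|/m+\sum_j\mathbb E_X\,d(X,X_j)^4\Big\}=O_p(\eta^2)\,\|v\|^2/n.$$
The random factor depends on neither $v$ nor the kernel. ∎

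### S2. Proofs of Theorem 2.2 and Lemma 2.3

**Theorem 2.2.** The envelope $L_b$ is convex and differentiable in $p$, with derivative $-\phi_b/b$. Calibration at level $b$ therefore means that $\mathbb E\phi_b(0,\Gamma)$ has the strict sign of $\mathbb E\Gamma$ whenever $\mathbb E\Gamma\ne0$.

Apply this condition to laws on two points $\{w,-w'\}$ and let the mean pass through zero. This gives $\phi_b(0,w)/w=\phi_b(0,-w')/(-w')$. Point masses show that the common value is positive. Hence calibration at level $b$ is equivalent to $\phi_b(0,\Gamma)=c_b\Gamma$ for some $c_b>0$.

Put $T_\Gamma(u)=L(\Gamma u,\Gamma)/\Gamma^2$. Then $\phi_b(0,\Gamma)=\Gamma u_b(\Gamma)$, where $u_b(\Gamma)$ minimizes $bT_\Gamma(u)+u^2/2$. The condition in the theorem says that $\int_0^u\min(T_\Gamma',0)$ is free of $\Gamma$ and not identically zero.

If that condition holds, $u_b(\Gamma)$ is positive and is the unique minimizer of $bT_0(u)+u^2/2$ over $u\ge0$. It is therefore free of $\Gamma$.

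Conversely, suppose that $u_b$ is positive and free of $\Gamma$ for every $b$. Positivity gives $T_\Gamma'(0+)<0$. Let $T_\Gamma$ and $T_{\Gamma'}$ be differentiable at $u>0$, with $T_\Gamma'(u)<0$. Then $u=u_b$ for $b=-u/T_\Gamma'(u)$, so $T_{\Gamma'}'(u)=-u/b=T_\Gamma'(u)$. By symmetry, $\min(T_\Gamma',0)=\min(T_{\Gamma'}',0)$ almost everywhere on $(0,\infty)$, as required.

For (2), the condition requires $\min\{T'(wu),0\}$ to be free of $w>0$ and not identically zero. Then $T$ is linear and strictly decreasing on $[0,\infty)$, which contradicts $T\ge0$. ∎

**Lemma 2.3.** The conditional risk $C_x(p)$ is convex, has a $\Lambda$-Lipschitz derivative, and satisfies $C_x'(0)=T'(0)\tau(x)$. A score of the wrong sign has $C_x(p)\ge C_x(0)$, while
$$\inf_pC_x(p)\le C_x(0)-T'(0)^2\tau(x)^2/(2\Lambda).$$
Integrate over the wrongly treated patients and apply Jensen's inequality. ∎

### S3. Proofs of Theorem 3.1 and Corollary 3.2

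Let $I_+$ and $I_-$ index the positive and negative signed weights, with sizes $N_+$ and $N_-$. Put
$$N=N_++N_-,\quad M_\pm=w_\pm N_\pm,\quad q=\frac{M_-}{M_+},\quad\alpha=\frac{N_-}N,\quad\bar N=N\alpha(1-\alpha).$$
By (6) and $\mathbb Et(Z)>0$,
$$c\varepsilon\le1-q\le C\varepsilon,\qquad\alpha\le\frac{w_+}{w_++w_-}<\frac12,\qquad cn\le\bar N\le n.$$
Take a minimizer of (3). Write $e=Bv$ and $F_i=\beta+\theta_{Z_i}+e_i$.

*Step 1: a random pair.* By (6), the subtype frequencies in $I_+$ and $I_-$ differ by at most $C\varepsilon$. They are also bounded below. Couple the two subtype distributions maximally, and draw $i\in I_+$ and $j\in I_-$ uniformly within the selected subtypes. Then $i$ and $j$ are marginally uniform, and
$$P(Z_i\ne Z_j\mid i)\le C\varepsilon,\qquad P(Z_i\ne Z_j\mid j)\le C\varepsilon.\tag{8}$$
In the rest of this proof, $\mathbb E$ refers to this draw.

*Step 2: a competitor with the same expected loss.* For reals $u,u'$, consider the point in (3) with $\theta=0$ whose fitted values are $u$ on $I_+$ and $-u'$ on $I_-$. Take its $\beta$ to be the mean of these values. Its objective is at most
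$$b\{M_+T(u)+M_-T(u')\}+\frac{\bar N(u+u')^2}{2(1-\eta_0)}.$$
Choose $(u,u')=(-F_j,F_i)$ with probability $q$, and $(u,u')=(F_i,F_i)$ otherwise. Since
$$qM_+=M_-,\qquad qM_-+(1-q)(M_++M_-)=M_+,$$
the expected loss term is $b\,\mathbb E\{M_+T(F_i)+M_-T(-F_j)\}$. This is exactly the loss term of the minimizer, so it cancels when we compare objectives. Using $v^\top Bv\ge\|e\|^2/(1+\eta_0)$ and $\rho\le1$, we obtain
$$(1-2\eta_0)\|e\|^2+\frac\omega2\|\theta\|^2\le\bar N\,\mathbb E\{q(F_i-F_j)^2+4(1-q)F_i^2\}.\tag{9}$$

*Step 3: expanding the inequality.* Put $\bar e=(1-\alpha)e_i+\alpha e_j$, and let
$$D_1=\bar N\,\mathbb E(e_i-e_j)^2,\qquad D_2=N\,\mathbb E\bar e^2.$$
Then $\|e\|^2=D_1+D_2$. By (8),
$$\bar N\,\mathbb E(F_i-F_j)^2\le D_1+C\varepsilon\big(\sqrt n\,\|\theta\|\,\|e\|+n\|\theta\|^2\big).$$
Next, $F_i=\alpha(e_i-e_j)+\bar e+\beta+\theta_{Z_i}$, and $4\alpha^2$ is bounded away from one. Young's inequality gives a constant $c_1>0$ with
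$$4\bar N\,\mathbb EF_i^2\le(1-c_1)D_1+C(D_2+n\beta^2+n\|\theta\|^2).$$
Substituting both bounds into (9) yields
$$\{c_1(1-q)-2\eta_0\}D_1+(1-2\eta_0-C\varepsilon)D_2+\frac\omega2\|\theta\|^2\le C\varepsilon\big(n\beta^2+n\|\theta\|^2+\sqrt n\,\|\theta\|\,\|e\|\big).$$
The first two terms on the left sum to at least $c\varepsilon\|e\|^2$, because $\eta_0\ll\varepsilon$. Absorb the cross term by Young's inequality, and then absorb $C\varepsilon n\|\theta\|^2$ using $n\varepsilon\ll\omega$. Since $\|v\|\le2\|e\|$, we conclude that
$$\frac{\|v\|^2}n+\frac\omega{n\varepsilon}\|\theta\|^2\le C\beta^2.\tag{10}$$

If $\beta=0$, then $\hat F\equiv0$ and the rule is constant. Otherwise, (10) gives $\|\theta\|\le|\beta|/2$. Chebyshev's inequality and (4) then give
$$P_X\{\operatorname{sign}\hat F(X)\ne\operatorname{sign}\beta\}\le C\eta_0^2\le\varepsilon^2.$$
Both constant rules have excess risk at least $\varepsilon\,\mathbb Et_-(Z)$, which proves the risk bound. ∎

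**Corollary 3.2.** Multiplying each covariate vector and signed weight by its $S_i$ leaves the objective unchanged. The coefficient vector of $U$ has the form $m^{-1}\sum_jv_jU_j$. The objective therefore becomes (3), with $\gamma=\rho=1$ and the additional term $(m/s_0)\beta^2/2$. The second-moment bound in (4) holds for $S\hat F$.

For the competitor in Step 2, the additional term has expectation at most
$$C(m/s_0)\big(\|e\|^2/n+\beta^2+\|\theta\|^2\big)=o(\varepsilon)\big(\|e\|^2+n\beta^2+n\|\theta\|^2\big).$$
This is absorbed in Step 3, so (10) still holds. ∎

### S4. Proof of Theorem 3.3

For any convex $L$, the map $p\mapsto\phi_b(p,\Gamma)$ is nonincreasing and 1-Lipschitz. Put $p_z=\beta+\theta_z$. Optimality of $v$ in (3) gives $v_i=\phi_b(p_{Z_i}+(Bv-v)_i,\Gamma_i)$. Hence, with $v_i^0=\phi_b(p_{Z_i},\Gamma_i)$,
$$\|v-v^0\|\le\eta_0\|v\|.\tag{11}$$
By (4), $\beta$ is the average of the $p_z$, and $v_{[z]}=(\omega/\rho)(p_z-\beta)$.

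For the loss (2), let $g(p,w)$ minimize $bwT(p+v)+v^2/2$ over $v$. Then $\phi_b(p,w)=g(p,w)$ and $\phi_b(p,-w)=-g(-p,w)$. The minimizer is characterized by $g/w\in-b\,\partial T(p+g)$. Monotonicity of $\partial T$ shows that, as $w$ increases, $g$ keeps its sign, $|g|$ is nondecreasing, and $|g|/w$ is nonincreasing. Put $g_0=g(0,1/(\kappa K))>0$. Then $|\phi_b(0,\Gamma_i)|\le Cg_0$.

*Step 1: $\|v\|\le C\sqrt n\,g_0$.* Let $\sigma_i=1$ if $p_{Z_i}>0$, and $\sigma_i=-1$ otherwise. Monotonicity gives $\sigma_iv_i^0\le Cg_0$. Moreover $\sum_i\sigma_iv_i\ge0$, because the deviations $p_z-\beta$ have a nonnegative sum over $\{z:p_z>0\}$ and a nonpositive sum over its complement. Therefore
$$\|v^0\|_1\le Cng_0-\sum_i\sigma_iv_i^0\le Cng_0+\sqrt n\,\eta_0\|v\|.$$
Within each of the $2J$ cells, the values $|v_i^0|$ differ by a factor of at most $K^2$. Each cell has at least $cn$ members, so $\|v^0\|\le C\|v^0\|_1/\sqrt n$. Combining this with (11) proves the claim.

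*Step 2: comparing the two signs.* Put $p_*=g_0(\kappa-1)/(\kappa+1)$. For $w\in[1/(\kappa K),K]$,
$$g(p_*,w)\ge g_0-p_*=2p_*/(\kappa-1).$$
The function $h(w)=g(p_*,w)/w$ is thus continuous and nonincreasing, with values in $[cg_0,Cg_0]$.

Let $p'=p_*-(\kappa-1)g(p_*,w)$, so that $p'\le-p_*$. The subgradient characterization gives $g(p',\kappa w)=\kappa wh(w)$. Hence $g(-p_*,\kappa w)\le\kappa wh(w)$. For both signs of $\Gamma$, it follows that
$$\phi_b(p_*,\Gamma)\ge\Gamma\,h(\tilde w).$$

Write $h(w)=h(K)+\int\mathbb I(w\le y)\,d\mu(y)$, where $\mu$ is a positive measure of mass at most $Cg_0$. The functions $\Gamma\,\mathbb I(Z=z,\tilde w\le y)$ form a bounded VC class. With probability tending to one, their sample means are uniformly within $\eta_0$ of their expectations. This event does not depend on $T$ or $b$. By A4 and $\mathbb Et(Z)>0$,
$$\sum_{i\in I:\,Z_i=z}\phi_b(p_*,\Gamma_i)\ge-Cn\varepsilon g_0,\qquad\sum_{i\in I}\phi_b(p_*,\Gamma_i)\ge cn\varepsilon g_0.\tag{12}$$

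*Step 3: all subtype scores are positive.* Let $z$ minimize $p_z$, and suppose that $p_z\le p_*/2$. By monotonicity, (11), (12) and Step 1, we have $v_{[z]}\ge-Cn\varepsilon g_0$. Therefore
$$\beta-p_z\le Cn\varepsilon g_0/\omega=o(g_0).$$
It follows that $\max_{z'}p_{z'}\le p_z+J(\beta-p_z)\le p_*$. The second inequality in (12) now gives
$$0=\sum_iv_i\ge cn\varepsilon g_0-Cn\eta_0g_0>0,$$
a contradiction. Hence every $p_z$ exceeds $p_*/2$. Chebyshev's inequality, (4) and Step 1 complete the proof. ∎

**The example after Theorem 3.3.** Choose $1<\kappa<\pi/(1-\pi)$, and choose $c_*$ strictly between $1/\pi$ and $1/\{\kappa(1-\pi)\}$. For small $\varepsilon$, we have $\tilde w\le c_*R_0$ when $A=1$, and $\tilde w\ge c_*R_0$ when $A=-1$. Thus
$$\mathbb E[\Gamma\,\mathbb I(\tilde w\le y)\mid Z=z]\ge\varepsilon\,t(z)\,P(c_*R_0\le y).$$
This gives A4 for a sufficiently large $K$.

### S5. Proofs of Theorem 3.4 and Corollary 3.5

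We first show that the following expansion implies $\mathcal R(\hat F)-\mathcal R^*=o_p(\varepsilon)$. Suppose that, for each fixed $C$, uniformly in $|p|\le C\varepsilon$ and $|\Gamma|\in[1/K,K]$,
$$\phi_b(p,\Gamma)=a_n\{\Gamma-\ell(\Gamma)p+o(\varepsilon)\}.\tag{13}$$
Here $\omega/n\ll a_n=O(1)$, and $\ell$ lies between two positive constants.

For $p\in\mathbb R^J$ with average $\bar p$, let $H(p)$ be the minimum of (3) subject to $\beta+\theta_z=p_z$. This is a Moreau envelope plus a quadratic. It is convex and differentiable, with
$$\partial_zH(p)=-v_{[z]}+(\omega/\rho)(p_z-\bar p),$$
where $v$ is the inner minimizer and satisfies (11).

Take $p=\varepsilon\xi$ with $\xi$ bounded. By (11) and (13), $\|v\|\le Ca_n\sqrt n$. The kernel profile is fixed, so $\rho$ is a positive constant. Using (6), we obtain, uniformly on bounded sets of $\xi$,
$$\frac{\partial_zH(\varepsilon\xi)}{na_n\varepsilon}=\hat\ell_z\xi_z-P(Z=z)t(z)+o(1),\qquad\hat\ell_z=\frac1n\sum_{i\in I:\,Z_i=z}\ell(\Gamma_i)\in[c,C].$$
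Put $\xi_z^*=P(Z=z)t(z)/\hat\ell_z$. On a sphere of any fixed radius around $\xi^*$, the gradient eventually points outward. By convexity, minimizers exist and satisfy $p_z=\varepsilon\{\xi_z^*+o(1)\}$.

By (4), $\mathbb E_X\{\hat F(X)-p_Z\}^2\le C\eta_0^2=o(\varepsilon^2)$. On every subtype with $t(z)\ne0$, the rule is therefore correct outside a set of vanishing probability. This proves the implication.

*Part 1.* For (5), we have $\phi_b(p,\Gamma)=\Gamma\chi(p/\Gamma)$, and $\chi(0)>0$. If $b$ is admissible, (13) holds with $a_n=\chi(0)$ and $\ell=-\chi'(0)/\chi(0)$.

It remains to find an admissible $b$. Let $u(y)$ minimize $T(u)+(u-y)^2/2$, and put $g(y)=u(y)-y\in-\partial T(u(y))$. The function $g$ is nonincreasing and 1-Lipschitz. Since $T\ge0$, it decreases from $|T'(0)|$ to zero over the interval on which $u>0$ and $g>0$. By absolute continuity, $g'(y_0)<0$ at some $y_0$ in this interval.

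Set $b=u(y_0)/g(y_0)$ and $q(y)=u(y)-bg(y)$. Then $q$ is an increasing bi-Lipschitz map with $q(y_0)=0$, and $\chi(q(y))=bg(y)$. Hence $\chi'(0)=bg'(y_0)/q'(y_0)<0$.

*Part 2.* For (2) and $|p|\le C\varepsilon$, we have $\phi_b=O(b)=o(\varepsilon)$ and
$$\phi_b=-b\,\Gamma\,T'\big(\operatorname{sign}(\Gamma)(p+\phi_b)\big).$$
Taylor expansion gives (13), with $a_n=b|T'(0)|$ and $\ell(\Gamma)=|\Gamma|\,T''(0)/|T'(0)|$. ∎

**Corollary 3.5.** In the stated range, each of $n^{-1/2}$, $(n\varepsilon^5)^{1/2}$ and $n\varepsilon^4$ is $o(\varepsilon)$, so A3 holds. Also $\omega\ll n\ll\omega/\varepsilon$. Apply Theorems 3.1, 3.3 and 3.4. ∎

## References

Bartlett, P. L., Jordan, M. I. and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association* 101.

Brandfonbrener, D., Whitney, W., Ranganath, R. and Bruna, J. (2021). Offline contextual bandits with overparameterized models. *ICML*.

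Byrd, J. and Lipton, Z. (2019). What is the effect of importance weighting in deep learning? *ICML*.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Annals of Statistics* 38.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B* 67.

Kini, G. R., Paraskevas, O., Oymak, S. and Thrampoulidis, C. (2021). Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*.

Lu, Y., Ji, W., Izzo, Z. and Ying, L. (2022). Importance tempering: group robustness for overparameterized models. arXiv preprint.

Sagawa, S., Koh, P. W., Hashimoto, T. and Liang, P. (2020). Distributionally robust neural networks for group shifts. *ICLR*.

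Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics* 39.

Shamir, O. (2022). The implicit bias of benign overfitting. *COLT*.

Tian, L., Alizadeh, A. A., Gentles, A. J. and Tibshirani, R. (2014). A simple method for estimating interactions between a treatment and a large number of covariates. *Journal of the American Statistical Association* 109.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, K. A., Chatterji, N. S., Haque, S. and Hashimoto, T. (2022). Is importance weighting incompatible with interpolating classifiers? *ICLR*; arXiv:2112.12986.

Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association* 107.

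Zhou, X. and Kosorok, M. R. (2017). Augmented outcome-weighted learning for optimal treatment regimes. arXiv:1711.10654.

Zhou, X., Mayer-Hamblett, N., Khan, U. and Kosorok, M. R. (2017). Residual weighted learning for estimating individualized treatment rules. *Journal of the American Statistical Association* 112.
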